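# COMBINED PRICING AND INVENTORY CONTROL WITH A LIMITED NUMBER OF ORDERS

Claude

*Autonomous unpublished manuscript*

This paper determines how much profit is lost to demand uncertainty when a firm can reorder only a few times and the direction of its price changes may be restricted. Several products, made from shared resources, are sold over $T$ periods. At most $K$ orders are placed, all but the first with a leadtime, and price changes must lie in a given polyhedral cone. Demand is known, stationary, smooth and light-tailed, with a nondegenerate interior optimum, and there are no carrying costs. For fixed $K$ and $T\to\infty$, we find the order of the minimal loss for every cone and leadtime, up to a factor $\sqrt{\log T}$ when the loss is polynomial. For a single item under markdowns only, with zero leadtime and $K\ge2$, the loss is asymptotic to $2^{4-K}\kappa\log T\log\log T$, with $\kappa$ explicit. It rises to order $\log^2T$ if the order dates are fixed in advance, or if only markups are permitted. With several products, we obtain the exact leading term whenever the imbalances that prices can correct form a full-dimensional cone other than the whole space.

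---

This paper concerns the interaction between the two means by which a retailer matches supply with demand during a season: changing prices and ordering again. Both are often limited. A supplier may grant only one or two deliveries beyond the opening stock, as in the backup agreements of Eppen and Iyer (1997), and many retailers lower their prices but never raise them.

Federgruen and Heching (1999) characterized optimal combined strategies, both with bi-directional price changes and with markdowns only. Their numerical study ends by comparing these regimes and a fixed price when a season must be covered by one order or by two. The pricing regime, which mattered little under weekly replenishment, then mattered greatly. They report an advantage of bi-directional pricing over markdowns of about 19% with one order and 11% with two. This raises three questions:

(i) What is an additional order worth under each pricing regime?

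(ii) Does it matter whether its date can be chosen during the season?

(iii) Which restrictions on prices can an order compensate for?

We answer them for long seasons with stationary demand and no carrying costs. Performance is measured by the *loss*, the amount by which expected profit falls short of the optimal profit under deterministic demand. Table I gives the results for one item and zero leadtime, under the regularity assumptions of §1. If expected demand is linear with slope $-b$ and one period's demand has variance $\sigma^2$, then $\kappa=\sigma^2/b$.

**Table I.** Minimal loss as $T\to\infty$: one item, zero leadtime, fixed $K\ge2$.

| Price changes | Order dates fixed in advance | Order dates chosen in season |
|---|---|---|
| None | order $T^{2^{-K}}$, up to a factor $\sqrt{\log T}$ | same |
| Markups only | $\frac12 4^{1-K}\kappa\log^2T$ | same |
| Markdowns only | $\frac12 4^{1-K}\kappa\log^2T$ | $2^{4-K}\kappa\log T\log\log T$ |
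| Bi-directional | $2^{1-K}\kappa\log T$ | same |

The third row contains the main result. A firm that cannot raise its price must carry a cushion of stock and sell it off through markdowns. With $t$ periods left, a cushion of $z$ standard deviations costs about $\kappa z^2/t$ per period and fails with probability about $e^{-z^2/2}$. If no order remains, a failure costs about $\sqrt t$, which forces $z^2\approx\log t$. If one order is held in reserve, a failure costs only $O(\log^2T)$, and $z^2\approx4\log\log T$ suffices. The reserve order therefore acts as insurance. Under markups only, failure means excess stock, against which an order gives no protection.

Our theorems cover leadtimes, several products sharing resources, and any polyhedral cone of permitted price changes. Suppose that the imbalances which prices can correct form a full-dimensional cone other than the whole space, that $K\ge2$, and that the leadtime is zero. The loss is then of order $\log T\log\log T$ if some permitted price change raises the consumption of every resource, and of order $\log^2T$ otherwise.

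Much of the literature that followed Federgruen and Heching lets the firm order in every period. Chen and Simchi-Levi (2004) add fixed costs, while Pang et al. (2012) and Chen et al. (2024) treat leadtimes. Milner and Kouvelis (2005) study flexibility in the size and timing of orders without pricing.

The revenue management literature usually excludes replenishment. A fixed price then loses $O(\sqrt T)$ (Gallego and van Ryzin 1994, 1997). Re-solving the deterministic problem loses $O(\log T)$ (Jasin 2014), and this order is tight (Wang and Wang 2022). The work closest to ours is Chen and Jasin (2024), who show that monotone prices can achieve a polylogarithmic loss for one product with a fixed stock. Our pricing rule follows their idea of periodic one-directional readjustment. Jia et al. (2022) obtain a $\log^2T$ law for markdowns when the difficulty is an unknown demand function. The model with a single order serves here as a building block, and we prove what we need about it. Our subject is $K\ge2$.

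Several of our tools are standard. The order calendar in §2.2 parallels the stage lengths of multistage sampling (Bartroff 2006). The lower bounds use Cramér's change of measure, Helmert's identity and the logarithmic transformation (see Fleming 1978).

Section 1 specifies the model, and §2 develops the bounds and strategies used throughout. Section 3 treats one-directional price changes, and §4 treats bi-directional and fixed prices. Section 5 covers lost sales and discusses the scope of the results.

## 1. THE BASIC MODEL

Periods are numbered $T,T-1,\dots,1$, by the time remaining. There are $J$ products and $m$ resources. In period $t$ the firm selects a price vector $p_t$ from a compact box $\mathcal P$ and faces demand
$$D_t=d(p_t,\epsilon_t)\ge0,$$
where the $\epsilon_t$ are independent and identically distributed. This demand requires the resources $AD_t$, where $A$ is a nonnegative $m\times J$ matrix with no zero column.

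The firm places at most $K$ orders, each a nonnegative vector of resources. The first is on hand when the season opens. Any other is placed at the start of a period $t>L$ and arrives at the start of period $t-L$, where $0\le L\le T$. Requirements not met from stock are covered by emergency purchases. The vectors of unit salvage values, order costs and emergency costs satisfy $s<c<\bar c$ componentwise. Let

$x_t$ = inventory position (stock on hand and on order) in period $t$, before ordering,

$y_t=x_t+q_t$ = the position after an order $q_t\ge0$,

$U_t\ge0$ = emergency purchases in period $t$.

Then
$$x_{t-1}=y_t-AD_t+U_t\ge0, \tag{1}$$
and $x_0$ is salvaged. The opening price is free. Later prices must satisfy
$$p_{t-1}-p_t\in\mathcal V \tag{2}$$
for a given polyhedral convex cone $\mathcal V$. The choices $\{0\}$, $\mathbb R^J_-$, $\mathbb R^J_+$ and $\mathbb R^J$ give fixed prices, markdowns, markups and bi-directional changes. Strategies may be randomized and may depend on the whole past. We write $\mathcal F_t$ for the history up to and including the decisions of period $t$.

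Let $\lambda(p)=\mathsf E\,d(p,\epsilon)$, $\mu(p)=A\lambda(p)$ and $r(p)=(p-A^\top c)\cdot\lambda(p)$.

**Assumption 1.** *The function $\lambda$ is continuous, and $r$ has a unique maximizer $p^*$, interior to $\mathcal P$. Near $p^*$, $\lambda$ is twice continuously differentiable, and $Q=-\frac12\nabla^2r(p^*)$ is positive definite.*

**Assumption 2.** *For some $\theta>0$, $\sup_p\mathsf E\exp(\theta|d(p,\epsilon)|)<\infty$. The covariance matrix of $Ad(p,\epsilon)$ is continuous at $p^*$, where it equals a positive definite matrix $\Gamma$.*

These assumptions allow additive, multiplicative, Bernoulli and Poisson demands. They imply that $\mu^*=\mu(p^*)$ is strictly positive.

Put $v_t=p_t-p^*$ and $\rho(v)=r(p^*)-r(p^*+v)$. Summing (1) shows that expected profit equals $Tr(p^*)-\mathsf EZ$, where
$$Z=\sum_t\rho(v_t)+(\bar c-c)\cdot\sum_tU_t+(c-s)\cdot x_0. \tag{3}$$
The *minimal loss* $R$ is the infimum of $\mathsf EZ$ over all strategies. Let $R^0\ge R$ be the infimum over strategies whose order dates are chosen before the season.

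Let $B=A\nabla\lambda(p^*)$ and $\|v\|^2=v^\top Qv$. By Assumption 1 and compactness, there is a constant $C$ with
$$\rho(v)\ge|v|^2/C,\qquad |\mu(p^*+v)-\mu^*-Bv|\le C|v|^2, \tag{4}$$
and $\rho(v)=(1+o(1))\|v\|^2$ as $v\to0$.

The *projected surplus*
$$Y_t=y_t-t(\mu^*+Bv_t)$$
is, to first order, the stock expected to remain if no further action is taken. Price changes can eliminate it if it lies in $\mathcal C=B\mathcal V$. Price changes together with an order can eliminate it if it lies in $\hat{\mathcal C}=\mathcal C-\mathbb R^m_+$.

Write $\mathcal C=\{y:\phi\cdot y\ge0\text{ for all }\phi\in\Phi\}$, where $\Phi$ is finite and each member is *normalized*, meaning $\phi^\top\Gamma\phi=1$. Define $\hat\Phi$ from $\hat{\mathcal C}$ in the same way. Each $\phi\in\hat\Phi$ satisfies $\phi\le0$ and is nonnegative on $\mathcal C$. Set
$$\kappa=\min\{\|w\|^2:w\in\mathcal V,\ \phi\cdot Bw\ge1\text{ for all }\phi\in\Phi\}, \tag{5}$$
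and define $\hat\kappa$ likewise with $\hat\Phi$. Let $w^*$ and $\hat w$ be the minimizers when the programs are feasible.

The constraint in (5) says that the ellipsoid $\{Bw+\Gamma^{1/2}u:|u|\le1\}$ lies in $\mathcal C$. Hence $\hat\kappa\le\kappa$, and:

- $\kappa=\infty$ exactly when $\mathcal C$ has empty interior;
- $\kappa=0$ exactly when $\mathcal C=\mathbb R^m$;
- $\hat\kappa=0$ exactly when $\mathcal C$ contains a strictly positive vector.

For one item, both markdowns and markups give $\kappa=Q\Gamma/B^2$. Markdowns give $\hat\kappa=0$ and markups give $\hat\kappa=\kappa$.

Throughout, $K$ is fixed and $T\to\infty$, and all estimates are uniform in $0\le L\le T$. We write
$$\ell=\log T,\qquad \ell_L=\log\max(L,1),\qquad \Lambda=\max(\ell_L,\,2^{1-K}\ell).$$
In the proofs, $\eta>0$ is small and fixed, and it is sent to zero after $T\to\infty$. Constants may depend on the model, $K$ and $\eta$, except that those implied by $O(\eta)$ do not depend on $\eta$.

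The noise terms $\xi_t=AD_t-\mu(p_t)$ are martingale differences in calendar time. We control them with the following lemma.

**Lemma 1.** *Let $S$ be a sum of $n$ real martingale differences whose absolute values have a uniformly bounded conditional exponential moment.*

(a) *For some $C$, $\Pr\{|S|>C(\sqrt{n\ell}+\ell)\}\le T^{-5}$.*

(b) *There is $\delta_0>0$ such that, if all conditional variances lie within $\delta_0$ of 1 and $1/\delta_0\le z\le\delta_0\sqrt n$, then*
$$e^{-(1+\eta/4)z^2/2}\le\Pr\{S\ge z\sqrt n\}\le e^{-(1-\eta/4)z^2/2}.$$

**Proof.** See the Appendix.

We also use the bound of Hoffman (1952). Let $\mathcal U$ be a polyhedral cone and $G$ a matrix. If $\{u\in\mathcal U:Gu=y\}$ is nonempty, then every $u_0\in\mathcal U$ is within distance $C|Gu_0-y|$ of it, where $C$ depends only on $\mathcal U$ and $G$.

## 2. BOUNDS AND STRATEGIES

### 2.1. Properties of Arbitrary Strategies

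Our lower bounds use only (1)–(3) and the limits on the number and dates of orders. They allow $U_t$ to be any nonnegative vector known at the end of period $t$. Since the opening price and stock are free, the bounds also apply, conditionally on the past, to the final $n$ periods of a longer season.

Denote the order dates by $T=\tau_1\ge\dots\ge\tau_K$. An unused order is recorded as an order of size zero in period $\max(L,1)$. Put $\tau_{K+1}=0$, $X_k=\log\tau_k$ for $k\le K$, and $X_{K+1}=0$. Thus $X_K\ge\ell_L$. *Phase $k$* consists of the periods $\tau_{k+1}<t\le\tau_k$. A period $t$ of phase $k$ is *exposed* if $\tau_{k+1}\le\sqrt t$.

Choose $\delta>0$ so small that $|v|\le\delta$ implies two things: $\rho(v)\ge(1-\eta)\|v\|^2$, and the variance of $\phi\cdot Ad(p^*+v,\epsilon)$ is within $\delta_0$ of 1 for every normalized $\phi$. Call period $t$ *regular* if $|v_t|\le\delta$. In regular periods set $(\tilde v_t,\tilde\xi_t)=(v_t,\xi_t)$. In the others set $(\tilde v_t,\tilde\xi_t)=(0,Ad(p^*,\epsilon_t)-\mu^*)$. Lemma 1(b) then applies to the $\phi\cdot\tilde\xi_t$ under any strategy.

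Define $\zeta_t$ by $x_{t-1}=y_t-\mu^*-Bv_t-\tilde\xi_t+\zeta_t$. With $Y_0=x_0$ and $q_0=0$,
$$Y_{t-1}=Y_t+q_{t-1}-(t-1)B(v_{t-1}-v_t)-\tilde\xi_t+\zeta_t. \tag{6}$$
Let $W$ be the sum of $|x_0|$, $\sum_t|\zeta_t|$ and the number of irregular periods. By (3), (4) and Assumption 2,
$$\mathsf EW\le C\,\mathsf EZ. \tag{7}$$
Let $S_t=\sum_{j\le t}\tilde\xi_j$ and $\Xi_t=\max_{i\le t}|S_i|$. Doob's inequality gives $\mathsf E[\Xi_t^2\mid\mathcal F_t]\le Ct$.

For $t$ in phase $k$, put $\tau=\tau_{k+1}$ and $H_t=\sum_{j=\tau+1}^t(v_j-v_t)$, which lies in $\mathcal V$. Summing the balance equations gives
$$x_\tau=Y_t+\tau(\mu^*+Bv_t)-BH_t-S_t+S_\tau+\sum_{j=\tau+1}^t\zeta_j.$$
Since orders are nonnegative, we also have $0\le x_\tau\le x_0+\sum_{j\le\tau}(\mu^*+Bv_j-\zeta_j)+S_\tau$. Therefore
$$|Y_t-BH_t-S_t|\le C(W+\tau+|S_\tau|). \tag{8}$$

Say that period $t$ has a *$\Phi$-cushion of $z$* if $\phi\cdot Y_t\ge z\sqrt t$ for all $\phi\in\Phi$, and similarly for $\hat\Phi$. Put $t_*=\exp(\ell^{1/4})$ and $\omega=(\log\ell)^{1/4}$. The next two lemmas show what a cushion costs and when it is needed. Both assume that $\kappa<\infty$ and $\mathsf EZ\le C\ell^2$.

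**Lemma 2.** *For $t\ge t_*$ let $0\le h_t\le\bar h_t$, where $h_t$ is random and $\bar h_t\le C\ell$ is deterministic. Suppose that whenever $h_t>0$, period $t$ is exposed and, for some $z\ge\sqrt{\log\ell}$, either $h_t=\kappa z^2$ and $t$ has a $\Phi$-cushion of $z$, or $h_t=\hat\kappa z^2$ and $t$ has a $\hat\Phi$-cushion of $z$. Then*
$$\mathsf EZ\ge(1-2\eta)\sum_{t\ge t_*}\frac{\mathsf Eh_t-o(1)\bar h_t}{t}-o(1).$$

**Proof.** For vectors $a_1,\dots,a_n$ with running means $\bar a_i$, Helmert's identity reads
$$\sum_i\|a_i\|^2=n\|\bar a_n\|^2+\sum_{i\ge2}\frac i{i-1}\|a_i-\bar a_i\|^2.$$
Apply it to the $\tilde v_t$ of each phase, in increasing order of $t$. This gives $Z\ge(1-\eta)\sum_t\|\tilde H_t\|^2/t^2$, where $\tilde H_t$ is $H_t$ with $\tilde v$ in place of $v$.

The event $\{W+\Xi_t\le\omega\sqrt t\}$ has probability $1-o(1)$, uniformly in $t\ge t_*$. On this event, suppose that $t$ is regular and exposed, with a $\Phi$-cushion of $z$. By (8), $\phi\cdot BH_t\ge(z-C\omega)\sqrt t$ for all $\phi\in\Phi$. Hence $\|H_t\|\ge(z-C\omega)\sqrt{\kappa t}$ by (5). Since $\|\tilde H_t-H_t\|\le CW$ and $\omega=o(z)$, we get $\|\tilde H_t\|^2\ge(1-o(1))h_tt$. The same argument applies to $\hat\Phi$.

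Irregular periods contribute at most $C\ell W/t_*$ to $\sum h_t/t$, and this has expectation $o(1)$. □

**Lemma 3.** *Let $t\ge t_*$ and $z^2=(1-\eta)\log t$. The following hold with probability $1-o(1)$, uniformly in $t$.*

(a) *Period $t$ has a $\hat\Phi$-cushion of $z$.*

(b) *If $t$ is in phase $K$, it has a $\Phi$-cushion of $z$.*

(c) *If the order dates are fixed in advance and $t$ is exposed, it has a $\Phi$-cushion of $z$.*

**Proof.** In each case the relevant vectors $\phi$ satisfy
$$\phi\cdot S_t-\phi\cdot Y_t\le C\sqrt t+W' \tag{9}$$
for some $W'\ge0$ with $\mathsf EW'=O(\ell^2)$. In (a), sum (6) over the remaining periods, using $\phi\cdot q_j\le0$ and $\phi\cdot B(v_{j-1}-v_j)\ge0$. In (b), use (8) with $\tau=0$. In (c), use (8) and the bound $\mathsf E(|S_\tau|-\sqrt t)^+\le C\tau/\sqrt t\le C$, which holds because $\tau$ is deterministic.

The event that the case applies and $\phi\cdot Y_t<z\sqrt t$ belongs to $\mathcal F_t$. Given this event, Lemma 1(b) shows that $\phi\cdot S_t\ge(z+C+1)\sqrt t$ with probability at least $t^{-1/2+\eta/4}$. By (9), $W'\ge\sqrt t$ when this happens. The event therefore has probability $O(\ell^2t^{-\eta/4})=o(1)$. □

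### 2.2. An Order Calendar and a Pricing Rule

By Lemma 1(a), there is a constant $C_0$ such that, under any strategy, the following event $\mathcal G$ has probability at least $1-T^{-2}$: for every $n$, the sum of the $\xi_t$ over any $n$ consecutive periods has norm at most $C_0(\sqrt{n\ell}+\ell)$.

Our strategies freeze prices and stop ordering as soon as $\mathcal G$ is seen to fail. They order $O(T)$ units in all, so $\mathsf EZ^2=O(T^2)$. The complement of $\mathcal G$ thus contributes $O(1)$ to the loss. Accordingly, *all probabilities and expectations in the upper bounds are restricted to $\mathcal G$*.

These strategies compute the position as cumulative orders less cumulative requirements. Let $e_0$ denote its final value. Call an order in period $t$ *timely* if $t\ge C_1(L+\ell)$ and $x_t\ge t\mu^*/2$. For $C_1$ large, the position $x_t$ then covers the next $L$ periods on $\mathcal G$, whatever the prices. If every order after the first is timely, no shortage occurs before the last delivery, and
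$$Z\le\sum_t\rho(v_t)+C|e_0|\quad\text{on }\mathcal G. \tag{10}$$

**Lemma 4.** *Fix $k\le K$ and $a>0$. There is a deterministic calendar of at most $k$ order dates whose last date $n$ satisfies*
$$\max(\ell^2,T^{2^{1-k}})\le n\le C(L+\ell\,T^{2^{1-k}}).$$
*Using this calendar and the price $p^*$, the firm can give $Y_n$ any value of norm at most $a\sqrt{n\ell}$ on $\mathcal G$, with every order after the first timely.*

**Proof.** We may assume $a\ge4C_0$. Let $n_1=T$ and $n_{i+1}=\lceil C'(L+\ell^2+\sqrt{n_i\ell})\rceil$, with $C'$ large. End the calendar at $n_i$ if $i=k$ or $n_{i+1}>n_i/4$. In the second case $n_i=O(L+\ell^2)$. The bounds on $n$ follow by induction.

At each date but the last, order so that every component of $Y$ equals $-a\sqrt{n_i\ell}$. By the next date $Y$ has moved by at most $2C_0\sqrt{n_i\ell}$. Its components are then at most $-\frac a2\sqrt{n_i\ell}\le-a\sqrt{n_{i+1}\ell}$, so a nonnegative order reaches the next target. Since $|Y|=O(\sqrt{n_i\ell})$, this order is timely for $C'$ large. □

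We next describe the *steering rule*, assuming $\kappa<\infty$. Its parameters are:

- dates $n\ge n_0\ge\ell^2$;
- a vector $w\in\mathcal V$ and a number $0<\beta\le1$ with $\phi\cdot Bw\ge\beta$ for all $\phi\in\Phi$;
- a safety factor, either $z(t)=\sqrt{\log t}$ or $z(t)=2\sqrt{\log\ell}$.

Put $g(t)=(1+\eta)z(t)\sqrt t$. The rule starts in period $n$ with $Y_n=g(n)Bw$ and $|v_n|=O(\sqrt{\ell/n})$. Prices are reviewed at $t_0=n$ and at $t_j=\lceil t_{j-1}/(1+\eta)\rceil$, for as long as $t_j\ge n_0$. Write $g_j=g(t_j)$.

Let $C_2\ge1$ be an upper bound on $\phi\cdot Bw^*$ for $\phi\in\hat\Phi$. Choose an integer $M$, independent of $T$, so large that
$$g_{j-M}-C_2g_j\ge(1+\eta/2)\,z(t_{j-M})\sqrt{t_{j-M}}. \tag{11}$$
Let $N_{ij}$ be the sum of $AD_t-\mu^*-Bv_t$ over $t_j<t\le t_i$, and let $N_j=N_{j-1,j}$.

Review $j$ is a *reset* if a price change $\Delta\in\mathcal V$ can restore $Y$ to $g_jBw$. Review 0 counts as a reset. If $i$ is the previous reset, the condition is that
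$$B(t_j\Delta)=(g_i-g_j)Bw-N_{ij} \tag{12}$$
has a solution in $\mathcal V$. The rule then takes the solution for which $t_j\Delta$ is nearest to $(g_i-g_j)w$. Otherwise it leaves prices unchanged. The rule *aborts* if $M$ consecutive reviews are not resets. Let $\nu$ be the date of the abort, or of the last review if there is no abort.

**Lemma 5.** *Conditionally on the history at period $n$, the steering rule has the following properties.*

(a) *$|v_t|\le C\sqrt{\ell/t}$ and $|Y_t|\le C\sqrt{t\ell}$ for $\nu\le t\le n$. While the rule runs, $\mathsf E|N_j|^2\le Ct_j$.*

(b) $\displaystyle\mathsf E\sum_{\nu<t\le n}\rho(v_t)\le(1+O(\eta))\|w\|^2\sum_{t=n_0}^n\frac{z(t)^2}t+O(\ell).$

(c) *Fix a normalized $\phi$ and $0<\beta'\le1$. The probability that review $j\ge M$ is reached and $\phi\cdot N_{j-M,j}>\beta'(g_{j-M}-C_2g_j)$ is at most $\exp(-\beta'^2z(t_j)^2/2)$. The probability of an abort at review $j$ is at most $C\exp(-\beta^2z(t_j)^2/2)$.*

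**Proof.** See the Appendix.

The *closing stage* is used after the last order. It is the steering rule with $w=w^*$, $\beta=1$, $z(t)=\sqrt{\log t}$ and $n_0=\ell^2$, with prices frozen from period $\nu$ on. If it starts in period $n$, its opening surplus is $Y^*(n)=(1+\eta)\sqrt{n\log n}\,Bw^*$.

**Lemma 6.** *A closing stage started in period $n\ge\ell^2$ satisfies*
$$\mathsf E\Big[\sum_{t\le n}\rho(v_t)+C|e_0|\Big]\le\big(\tfrac12\kappa+O(\eta)\big)\log^2n+O(\ell\sqrt{\log\ell}).$$
*If $\kappa=0$, the left side is $O(\ell)$.*

**Proof.** Lemma 5(b) bounds the pricing cost before $\nu$. By Lemma 5(a), the frozen price adds $O(\ell)$, and its linearization error in (4) totals $O(\ell)$.

After an abort at review $j$ we have $|e_0|\le C\sqrt{t_j\ell}$ on $\mathcal G$. Such an abort has probability at most $Ct_j^{-1/2}$, and there are $O(\log n)$ reviews. Aborts therefore contribute $O(\sqrt\ell\log n)$, which is at most $\eta\log^2n+O(\ell)$.

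Without an abort, one of the last $M$ reviews is a reset, at a date $O(\ell^2)$. The surplus at that date is $O(|w^*|\ell\sqrt{\log\ell})$, and the later disturbances have expected norm $O(\ell)$. If $\kappa=0$, then $w^*=0$ and every review is a reset. □

## 3. ONE-DIRECTIONAL PRICE CHANGES

This section treats the case $0<\kappa<\infty$. In proving lower bounds we may assume $\mathsf EZ\le C\ell^2$, since otherwise there is nothing to prove.

### 3.1. Order Dates Fixed in Advance

**Theorem 1.** *Under Assumptions 1 and 2, if $0<\kappa<\infty$, then $R^0\sim\frac12\kappa\Lambda^2$ for every fixed $K\ge1$.*

**Proof.** For the upper bound, use Lemma 4 with $k=K$, followed by the closing stage. The last order date satisfies $\log n\le\Lambda+O(\log\ell)$, so (10) and Lemma 6 give the claim.

For the lower bound, sum over the exposed periods $t\ge t_*$ of phase $k$:
$$\sum\frac{\log t}t\ge\tfrac12(X_k^2-4X_{k+1}^2)^+-O(\sqrt\ell). \tag{13}$$
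Weighting the $k$th term by $4^{k+1-K}\le1$ and telescoping gives
$$\sum_{k<K}(X_k^2-4X_{k+1}^2)^+\ge4\,(4^{1-K}\ell^2-X_K^2)^+. \tag{14}$$
Apply Lemma 2 with $h_t=(1-\eta)\kappa\log t$ in the exposed periods that have the cushion of Lemma 3(c), and $h_t=0$ otherwise. We obtain
$$\mathsf EZ\ge(1-O(\eta))\tfrac12\kappa\big[X_K^2+4(4^{1-K}\ell^2-X_K^2)^+\big]-o(\ell^2).$$
The bracket is at least $\Lambda^2$, because $X_K\ge\ell_L$. □

### 3.2. The Model with Markdowns

Now let the order dates be chosen during the season. Assume that some permitted price change raises the consumption of every resource, so that $\hat\kappa=0$.

**Theorem 2.** *Under Assumptions 1 and 2, if $K\ge2$, $0<\kappa<\infty$ and $\hat\kappa=0$, then*
$$R\sim\kappa\big[\tfrac12\ell_L^2+2^{4-K}\log T\log\log T\big].$$

**Proof.** *Upper bound.* Use Lemma 4 with $k=K-1$, which leaves one order in reserve. Let $n$ be the last calendar date, and put $n_0=\lceil C_1(L+\ell^2)\rceil$. If $n<n_0$, start the closing stage at once.

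Otherwise run the steering rule with $w=w^*$, $\beta=1$ and $z=2\sqrt{\log\ell}$. Choose $\Delta^+\in\mathcal V$ such that every component of $B\Delta^+$ is at least 1. When the rule stops, let $\alpha=|Y_\nu-Y^*(\nu)|$, which is $O(\sqrt{\nu\ell})$. Change prices by $\alpha\Delta^+/\nu$ and place the reserve order
$$q=Y^*(\nu)-Y_\nu+\alpha B\Delta^+\ge0.$$
This order is timely by Lemma 5(a). The surplus is now $Y^*(\nu)$ and the price deviation is $O(\sqrt{\ell/\nu})$, so the closing stage can start.

Each of the $O(\ell)$ reviews before the reserve order aborts with probability $O(\ell^{-2})$. Hence $\mathsf E\log^2\nu\le\log^2(2n_0)+O(\ell)$. By Lemmas 5(b) and 6, in either case,
$$R\le(1+O(\eta))\kappa\big[4\log n\log\ell+\tfrac12\log^2(2n_0)\big]+O(\ell\sqrt{\log\ell}).$$
Here $\log n\le\ell_L+2^{2-K}\ell+O(\log\ell)$ and $\log(2n_0)\le\ell_L+O(\log\ell)$. Since $\ell_L\log\ell=o(\ell_L^2+\ell\log\ell)$, the upper bound follows.

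*Lower bound.* All periods $t\le L$ lie in phase $K$ and are exposed. For $t_*\le t\le L$, set $h_t=(1-\eta)\kappa\log t$ when $t$ has the cushion of Lemma 3(b), and $h_t=0$ otherwise. These periods contribute $(1-O(\eta))\frac12\kappa\ell_L^2-O(\sqrt\ell)$ to the bound of Lemma 2. This suffices if $\ell_L^2\ge\ell\log^2\ell$.

We may therefore assume $L=T^{o(1)}$ and $\mathsf EZ\le C\ell\log^2\ell$. Theorem 1 with one order, applied from period $\tau_K$ on, shows that the conditional loss is at least $\frac14\kappa\log^2\tau_K$ when $\tau_K$ is large. Hence
$$\Pr\{\tau_K\ge T^{\eta/3}\}\le C\,\frac{\log^2\ell}{\ell}. \tag{15}$$
We use this to show that cushions are needed in the earlier phases too.

Fix $k<K$. Let $\theta_k=2$ if $k=K-1$ and $\theta_k=1$ otherwise, and put $z_k^2=2\theta_k(1-\eta)\log\ell$. Let $\sigma$ be the first period $t\le\tau_k$, in calendar time, at which one of the following holds:

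- $t=\tau_{k+1}$;
- $\phi\cdot Y_t\le-\omega\sqrt t$ for some $\phi\in\Phi$;
- $\sum_{j>t}|\zeta_j|\ge T^{\eta/4}$.

This is a stopping time. Put $\pi=\Pr\{\sigma\ge T^{2\eta/3}\}$.

*Step 1: the next order usually comes with at least $\sqrt\sigma$ periods left.* Suppose that $\sigma\ge T^{2\eta/3}$, $\tau_{k+1}<\sqrt\sigma$ and $W<T^{\eta/4}$. Then the second condition holds at $\sigma$. Since $\phi\cdot BH_\sigma\ge0$, (8) gives $\Xi_\sigma\ge\omega\sqrt\sigma/C$, an event of conditional probability $O(\omega^{-2})$. Using (7) for $W$, we find
$$\Pr\{\sigma\ge T^{2\eta/3},\ \tau_{k+1}<\sqrt\sigma\}\le C\omega^{-2}\pi+C\ell^2T^{-\eta/4}. \tag{16}$$
For $k=K-1$, (15) and (16) imply $\pi\le C\ell^{-1}\log^2\ell$.

*Step 2: few periods before $\sigma$ lack a cushion.* Call $t\ge T^\eta$ *thin* if $\sigma<t\le\tau_k$ and $\phi\cdot Y_t<z_k\sqrt t$ for some $\phi\in\Phi$. This event belongs to $\mathcal F_t$. Given that it occurs, take such a $\phi$ and let $t'=\lfloor\eta t/8\rfloor$. Since $(1+\eta/4)(1-\eta)/(1-\eta/8)<1-\eta/2$, Lemma 1(b) shows that
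$$\phi\cdot(S_t-S_{t'})\ge(z_k+2\omega)\sqrt t$$
with conditional probability at least $\ell^{-\theta_k(1-\eta/2)}$.

When this happens, $\sigma\ge t'$. For if $\sigma<t'$, no order is placed in periods $t-1,\dots,t'$, and (6) gives
$$\phi\cdot Y_{t'}\le-2\omega\sqrt t+CT^{\eta/4}\le-\omega\sqrt{t'},$$
contradicting the definition of $\sigma$. Thus
$$\Pr\{t\text{ is thin}\}\le\ell^{\theta_k(1-\eta/2)}\Pr\{t'\le\sigma<t\}.$$
For a given $\sigma$, the sum of $1/t$ over the $t\ge T^\eta$ with $t'\le\sigma<t$ is bounded, and it is zero unless $\sigma\ge T^{2\eta/3}$. Consequently
$$\mathsf E\sum_{t\text{ thin}}\frac1t\le C\ell^{\theta_k(1-\eta/2)}\pi=o(\ell). \tag{17}$$
The last equality uses $\pi\le1$ when $k<K-1$, and Step 1 when $k=K-1$.

*Step 3: summing over the phases.* For $t\ge T^\eta$, set $h_t=\kappa z_k^2$ if $t$ is an exposed period of a phase $k<K$ and has a $\Phi$-cushion of $z_k$. Set all remaining $h_t$ to zero. On this range we may take $\bar h_t=4\kappa\log\ell$.

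By (16), with probability $1-o(1)$ every $t>\max(\tau_{k+1}^2,T^\eta)$ in phase $k$ exceeds $\sigma$. Such a period either has the cushion or is thin. By (17),
$$\sum_{t\ge T^\eta}\frac{\mathsf Eh_t}t\ge(1-\eta)\kappa\log\ell\,\sum_{k<K}2\theta_k\,\mathsf E(X_k-2X_{k+1}-\eta\ell)^+-o(\ell\log\ell).$$
Since $2\theta_k\ge2^{k+3-K}$, the sum over $k$ is at least
$$\sum_{k<K}2^{k+3-K}\,\mathsf E(X_k-2X_{k+1}-\eta\ell)\ge2^{4-K}\ell-8\,\mathsf EX_K-8\eta\ell.$$
By (15), $\mathsf EX_K\le\eta\ell$ for large $T$. The ranges $t\le L$ and $t\ge T^\eta$ are disjoint, so their contributions add in Lemma 2. □

### 3.3. The Model with Markups and Mixed Restrictions

When $\hat\kappa>0$, some imbalances cannot be corrected even with an order.

**Theorem 3.** *Under Assumptions 1 and 2, if $K\ge2$ and $0<\hat\kappa\le\kappa<\infty$, then*
$$R\sim\tfrac12\kappa\,\ell_L^2+\tfrac12\min(\kappa,4\hat\kappa)\,(\Lambda^2-\ell_L^2).$$

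**Proof.** The right side is of order $\ell^2$, so errors of size $o(\ell^2)$ and $O(\eta)\ell^2$ are harmless.

*Lower bound.* Apply Lemma 2 with the cushions of Lemma 3(a) in the exposed periods of phases $k<K$, and those of Lemma 3(b) in phase $K$. By (13) and (14),
$$\mathsf EZ\ge(1-O(\eta))\tfrac12\,\mathsf E\big[\kappa X_K^2+4\hat\kappa(4^{1-K}\ell^2-X_K^2)^+\big]-o(\ell^2).$$
Since $X_K\ge\ell_L$, the bracket is at least $\kappa\ell_L^2+\min(\kappa,4\hat\kappa)(\Lambda^2-\ell_L^2)$.

*Upper bound.* Theorem 1 suffices if $4\hat\kappa\ge\kappa$ or $\Lambda\le\ell_L+\eta\ell$. Otherwise use Lemma 4 with $k=K-1$. Its last date satisfies $\log n=2\Lambda+O(\log\ell)$. Let $n_0=\max(L^2,\lceil t_*\rceil)$, and let $b$ be the vector with all components equal to $a'\sqrt{n_0\ell}$, for a large constant $a'$.

Apply the steering rule to $Y_t+b$, with $w=\hat w+\eta w^*$, $\beta=\eta$ and $z(t)=\sqrt{\log t}$. Lemma 4 provides the opening surplus, because $|b|=o(\sqrt n)$. By Lemma 5(b), the pricing cost of this stage is at most $2\hat\kappa(\Lambda^2-\ell_L^2)+O(\eta)\ell^2$.

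*Case I: no abort.* Freeze prices until period $n'=\lceil C'\sqrt{n_0\ell}\rceil$, at a cost of $O(\ell)$. At that date $|Y+b|\le C\sqrt{n_0\ell}$, with $C$ independent of $a'$ and $C'$. For $a'$ large, every component of $Y$ is at most $-\sqrt{n_0\ell}$. A nonnegative order therefore reaches $Y^*(n')$, and it is timely for $C'$ large. The closing stage then costs at most $\frac12\kappa\ell_L^2+O(\eta)\ell^2$.

*Case II: an abort with $Y_\nu-Y^*(\nu)\in\hat{\mathcal C}$.* Hoffman's bound gives $\Delta\in\mathcal V$ and $q\ge0$, both of norm $O(\sqrt{\nu\ell})$, with $Y_\nu+q-B\Delta=Y^*(\nu)$. Change prices by $\Delta/\nu$, place the timely order $q$, and start the closing stage. Its expected cost is $O(\ell^2)$. Aborts have total probability $O(\ell\,t_*^{-\eta^2/2})=o(1)$, so this case contributes $o(\ell^2)$.

*Case III: any other abort, at review $j$.* Here
$$Y_\nu-Y^*(\nu)=g_{j-M}Bw-N_{j-M,j}-b-g_jBw^*,$$
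and this has a negative inner product with some $\phi\in\hat\Phi$. Since $\phi\cdot Bw\ge1$ and $\phi\cdot b\le0$, we get $\phi\cdot N_{j-M,j}>g_{j-M}-C_2g_j$. By Lemma 5(c), this has probability at most $Ct_j^{-1/2}$. Freeze prices and order nothing, at a cost of $O(\sqrt{t_j\ell})$. The sum over $j$ is $O(\ell^{3/2})$. □

To see the role of the minimum, consider two independent items, the first restricted to markups and the second to markdowns. If their separate constants are $\kappa_1$ and $\kappa_2$, then $\kappa=\kappa_1+\kappa_2$ and $\hat\kappa=\kappa_1$. With zero leadtime, the freedom to choose order dates improves the leading term exactly when $\kappa_2>3\kappa_1$.

## 4. BI-DIRECTIONAL AND FIXED PRICES

### 4.1. Bi-directional Price Changes

If $\kappa=0$, then $B$ has full row rank. Put $Q_B=(BQ^{-1}B^\top)^{-1}$ and $\kappa_0=\operatorname{tr}(Q_B\Gamma)$. For one item, $\kappa_0=Q\Gamma/B^2$.

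**Theorem 4.** *Let Assumptions 1 and 2 hold and $\kappa=0$.*

(a) $(\kappa_0-o(1))\Lambda\le R\le R^0\le C\Lambda$.

(b) *If $\mathcal V=\mathbb R^J$, then $R\sim R^0\sim\kappa_0\Lambda$.*

**Proof.** See the Appendix.

### 4.2. Fixed Prices

The remaining case, $\kappa=\infty$, includes $\mathcal V=\{0\}$. Note that $e^{\Lambda/2}=\max(\sqrt L,T^{2^{-K}})$.

**Theorem 5.** *Under Assumptions 1 and 2, if $\kappa=\infty$, then*
$$e^{\Lambda/2}/C\le R\le R^0\le Ce^{\Lambda/2}\sqrt{\log T}.$$

**Proof.** For the upper bound, use Lemma 4 with $k=K$ and $Y_n=0$, and keep the price $p^*$. Then $\mathsf E|e_0|=O(\sqrt n)$.

For the lower bound, choose a normalized $\phi$ orthogonal to $\mathcal C$. Let $R_k(n)$ be the minimal loss in the setting of §2.1, with $n$ periods, $k$ orders and no leadtime. By (8),
$$|\phi\cdot Y_n-\phi\cdot S_n|\le C(W+\tau_2+|S_{\tau_2}|).$$
Apply Lemma 1(b) to $\phi$ and $-\phi$, with $z$ fixed. For large $n$, the left side is at least $\sqrt n$ with probability bounded away from zero. When $k=1$ we have $\tau_2=0$, and (7) gives $R_1(n)\ge\sqrt n/C$.

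For $k\ge2$, let $n'=\lfloor a\sqrt n\rfloor$ with $a$ small. Since $\Pr\{\Xi_{n'}>n'\}\to0$, the event $\{W\ge n'\text{ or }\tau_2\ge n'\}$ has probability bounded away from zero. If $\tau_2\ge n'$, the last $n'$ periods form a problem with at most $k-1$ orders. Thus $R_k(n)\ge\min\{n',R_{k-1}(n')\}/C$, and induction gives $R\ge T^{2^{-K}}/C$. The last $L$ periods give $R\ge R_1(L)$. □

## 5. EXTENSIONS

The theorems also hold with lost sales. Assume that goods are divisible and that all margins $p-A^\top c$ are strictly positive on $\mathcal P$. Demand is turned away only when the stock on hand cannot meet all of it, and only for products that use a resource which is then exhausted. Let $U_t$ be the resources that the lost demand would have used. Equation (1) is unchanged. The middle term of (3) becomes the lost margin, which is at least $\sum_t|U_t|/C$, so the lower bounds stand.

For the upper bounds it suffices to verify (10). On $\mathcal G$ no sale is lost before the last delivery. A resource $i$ exhausted after that delivery stays exhausted, so $\sum_tU_{t,i}=-e_{0,i}$. Every lost sale involves such a resource. Total lost sales are therefore at most $C|e_0|$, and so is the norm of $x_0=e_0+\sum_tU_t$.

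The strategies of §3 need few price changes. For any fixed relative accuracy in the leading term, $O(\log T)$ changes suffice.

Two limitations should be noted. First, we have excluded carrying costs, discounting and seasonality. With these, restrictions on prices and orders can be costly even under deterministic demand, and our theorems do not apply. Second, the results are asymptotic, and the logarithmic rates separate slowly. They show which kinds of flexibility matter and why, but they are not numerical approximations for a short season.

## APPENDIX

**Proof of Lemma 1.** Let $V_i$ and $\chi_i$ be the conditional variance and cumulant generating function of the $i$th difference. Uniformly for small $u$,
$$\chi_i(u)=\tfrac12V_iu^2+O(|u|^3),\qquad\chi_i'(u)=V_iu+O(u^2),\qquad\chi_i''(u)=O(1).$$
The variable $\exp(uS-\sum_i\chi_i(u))$ has mean one. Markov's inequality gives (a), with $|u|$ a small multiple of $\min(1,\sqrt{\ell/n})$. With $u=z/\sqrt n$ it gives the upper bound in (b).

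For the lower bound, fix a small $\gamma>0$, take $u=(1+\gamma)z/\sqrt n$, and use this variable as a density. Under the new measure, $S-\sum_i\chi_i'(u)$ has mean zero and variance $O(n)$, while $\sum_i\chi_i'(u)=(1+\gamma+O(\delta_0))z\sqrt n$. For $\delta_0$ small relative to $\gamma$, Chebyshev's inequality puts $S$ in $[z\sqrt n,(1+2\gamma)z\sqrt n]$ with new probability at least $\frac12$. On this event the density is at most $\exp((\frac12+O(\gamma))z^2)$. Taking $\gamma$ and then $\delta_0$ small proves the claim. □

**Proof of Lemma 5.** (a) Let $i<j$ be consecutive resets, so that $j-i\le M$. By (12) and Hoffman's bound, $t_j\Delta=(g_i-g_j)w+O(|N_{ij}|)$. If $j>i+1$, review $j-1$ was not a reset, so $\phi\cdot N_{i,j-1}>\beta(g_i-g_{j-1})$ for some $\phi\in\Phi$. In either case,
$$t_j\Delta=(g_{j-1}-g_j)w+O\big(|N_{i+1}|+\dots+|N_j|\big).$$
Summing over resets, the price deviation $v$ after any review $j$ satisfies
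$$\|v\|\le\|v_n\|+\|w\|\sum_{k\le j}\frac{g_{k-1}-g_k}{t_k}+C\sum_{k\le j}\frac{|N_k|}{t_k}. \tag{18}$$
For both safety factors,
$$\sum_{k\le j}\frac{g_{k-1}-g_k}{t_k}\le(1+\eta)\int_{t_j}^\infty\frac{g'(t)}t\,dt\le(1+O(\eta))\frac{z(t_j)}{\sqrt{t_j}}. \tag{19}$$

We claim that $|N_k|\le3C_0\sqrt{t_{k-1}\ell}$ on $\mathcal G$. If this holds for $k\le j$, then (18) and (19) give $|v|\le C\sqrt{\ell/t_j}=o(1)$, so the price lies in $\mathcal P$. By (4), $N_{j+1}$ differs from the corresponding sum of the $\xi_t$ by $O(\ell)$, which is $O(\sqrt{t_j})$. The claim for $j+1$ follows from the definition of $\mathcal G$.

This proves the bounds on $v_t$ and $\mathsf E|N_j|^2$. The bound on $Y_t$ follows because the latest reset is at most $M$ reviews back.

(b) By part (a), the last sum in (18) has $L^2$ norm $O(t_j^{-1/2})$. Hence the expected cost per period between reviews $j$ and $j+1$ is at most
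$$(1+O(\eta))\|w\|^2z(t_j)^2/t_j+C/t_j+C\ell/n.$$
Sum over the periods, using the fact that $z(t)^2/t$ is decreasing.

(c) Up to an error $O(\sqrt{t_j})$, $\phi\cdot N_{j-M,j}$ is a sum of $n'=t_{j-M}-t_j$ martingale differences with conditional variances $1+o(1)$. Here we may take the price to be $p^*$ once the rule has stopped, since this does not affect the event. By (11), and because $z(t_j)\to\infty$, the event requires this sum to exceed $(1+\eta/3)\beta'z(t_j)\sqrt{n'}$. Lemma 1(b) gives the first bound.

An abort at review $j$ requires $\phi\cdot N_{j-M,j}>\beta(g_{j-M}-g_j)$ for some $\phi\in\Phi$. This gives the second bound. □

Theorem 4 requires one further lemma.

**Lemma 7.** *Let $B$ have full row rank and put $\kappa'=(1-\eta)\kappa_0$. There are an integer $n_*$ and a function $F(t,e)$, Lipschitz in $e\in\mathbb R^m$ with constant $C/\sqrt t$, such that*
$$(1-3\eta)\kappa'\log t-C\le F(t,e)\le\kappa'\log(t+|e|^2)+C \tag{20}$$
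*and, for all $t>n_*$, all $e$ and all $p\in\mathcal P$,*
$$\rho(p-p^*)+\mathsf EF\big(t-1,\ e+\mu^*-Ad(p,\epsilon)\big)\ge F(t,e). \tag{21}$$

**Proof.** Let $\psi(z)=e^{-z^2/2}+\alpha(1+z^2)^{-1/2}$. Then
$$\psi''+z\psi'+\psi=3\alpha z^2(1+z^2)^{-5/2}\le\eta\psi.$$
The inequality holds for every $\alpha>0$ when $1+z^2\ge3/\eta$, and for the remaining $z$ once $\alpha$ is small. The function $f=-2\log\psi$ therefore satisfies
$$\tfrac12zf'+\tfrac12f''-\tfrac14f'^2=-(\psi''+z\psi')/\psi\ge1-\eta. \tag{22}$$
Moreover, $f(z)=\log(1+z^2)+O(1)$, and $f^{(i)}(z)=O((1+|z|)^{-i})$ for $i=1,2,3$.

Choose linear coordinates in $\mathbb R^m$ in which $\Gamma$ is the identity and $Q_B=\operatorname{diag}(a_1,\dots,a_m)$. Then $\sum_ia_i=\kappa_0$. Set
$$F(t,e)=(1-\eta)\sum_ia_i\big[(1-3\eta)\log t+f(e_i/\sqrt t)\big].$$
The Lipschitz bound and (20) are immediate. The expected change of $F$ in one period is $O(t^{-1/2})$. Thus (21) holds for large $t$ outside any fixed neighborhood of $p^*$.

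Inside a small neighborhood, put $u=\mu(p)-\mu^*$. Since $\|v\|^2\ge(Bv)^\top Q_B(Bv)$, we have $\rho(p-p^*)\ge(1-\eta)\sum_ia_iu_i^2$. Let $z=e_i/\sqrt t$. By Taylor's formula, $u_i^2$ plus the expected change of the $i$th bracket equals
$$u_i^2-\frac{u_if'(z)}{\sqrt t}+\frac1t\Big[-(1-3\eta)+\tfrac12zf'(z)+\tfrac12\mathsf E(u_i+\xi_i)^2f''(z)\Big]+O(t^{-3/2}),$$
uniformly in $z$, where $\xi_i$ is the $i$th coordinate of the noise. The first two terms total at least $-f'(z)^2/(4t)$. If the neighborhood is small, replacing $\mathsf E(u_i+\xi_i)^2$ by 1 changes the expression in brackets by at most $\eta$. By (22), the total is at least $\eta/t-O(t^{-3/2})$, which is nonnegative for large $t$. □

**Proof of Theorem 4.** (a) The upper bound follows from Lemma 6 with $n=T$, since $\Lambda\ge2^{1-K}\ell$.

For the lower bound, assume $\mathsf EZ\le C\ell^2$. Enlarge $n_*$ so that, for $t>n_*$, the effect of $U_t$ on $F$ is at most $(\bar c-c)\cdot U_t$. Replace each $\tau_k$, including $\tau_{K+1}$, by $\max(\tau_k,n_*)$. Let $Z_k$ be the pricing and emergency cost incurred in phase $k$. By (21) and optional stopping,
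$$\mathsf EZ_k\ge\mathsf EF(\tau_k,\,y_{\tau_k}-\tau_k\mu^*)-\mathsf EF(\tau_{k+1},\,e),$$
where $e$ is the position at the end of the phase, less $\tau_{k+1}\mu^*$.

By (1), that position is nonnegative and at most $x_0$ plus all later requirements. Hence $|e|\le C(\tau_{k+1}+\mathsf E[\,|x_0|\mid\mathcal F_{\tau_{k+1}}])$. From (20) and Jensen's inequality,
$$\mathsf EZ_k\ge\kappa'\,\mathsf E\big[(1-3\eta)\log\tau_k-2\log\tau_{k+1}\big]-O(\log\ell).$$
The term $k=K$ gives $\mathsf EZ\ge(1-O(\eta))\kappa_0\ell_L-O(\log\ell)$. Summing with the weights $2^{k-K}\le1$ gives $\mathsf EZ\ge(2^{1-K}-O(\eta))\kappa_0\ell$.

(b) Use Lemma 4 with $k=K$ and $Y_n=0$, and then re-solve in every period as in Jasin (2014). Apply the inverse function theorem to $u\mapsto\mu(p^*+Q^{-1}B^\top Q_Bu)$. For $|u|\le\delta$, with $\delta$ small, this yields prices $p(u)$ with
$$\mu(p(u))=\mu^*+u,\qquad\rho(p(u)-p^*)\le(1+\eta)u^\top Q_Bu.$$

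Let $u_t=y_t/t-\mu^*$. Let $\nu$ be the first period with $|u_t|>\delta$, or 1 if there is none. Charge $p(u_t)$ before period $\nu$ and $p^*$ from then on. For $t>\nu$ we have $u_{t-1}=u_t-\xi_t/(t-1)$, and $u_n=0$. The expected pricing cost of period $t\ge2$ is therefore at most $(1+O(\eta))\kappa_0/(t-1)$. These costs sum to at most $(1+O(\eta))\kappa_0\Lambda$.

The Doob and Burkholder inequalities for fourth moments give $\Pr\{\nu\ge t\}\le C/t^2$; compare Wang and Wang (2022). Thus $\mathsf E\nu=O(1)$. By Hölder's inequality, $\mathsf E|\xi_{\nu+1}|\le C\sum_t\Pr\{\nu=t\}^{3/4}=O(1)$. Since $|\nu u_\nu|\le\delta\nu+|\xi_{\nu+1}|$, it follows that $\mathsf E|e_0|=O(1)$. Inequality (10) completes the proof. □
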